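# The Law of Supply and Demand via the Most Expensive Sale

Claude

*Autonomous unpublished manuscript*

## Abstract

The *law of supply and demand* predicts that competition drives the price of a good to a level at which supply equals demand. Skoulakis (NeurIPS 2025) gave this prediction a game-theoretic form: in every correlated equilibrium of a natural pricing game, all trade takes place at the highest *market clearing price* $p^\star$. His argument fits a dual solution with exponentially large multipliers to a linear program. We give a short direct proof of the full theorem. If the most expensive sale in the support of the equilibrium had a price above $p^\star$, then one deviation and one count would show that this price also clears the market. The proof needs no duality, induction or numerical estimates, and it allows ties among costs and valuations.

## 1 Introduction

In a market for a single good, let $\mathcal S(q)$ and $\mathcal D(q)$ count the sellers and the buyers who are prepared to trade at price $q$. The *law of supply and demand* says that trade settles at a price where the two counts agree. The usual explanation is undercutting: when the price is too high, some seller is left without a customer and does better by asking less.

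Skoulakis [14] pointed out that this explanation does not exclude prices that cycle forever. He modelled the market as a game among the sellers and showed that each of its correlated equilibria produces the highest market clearing price. Sellers who learn with no swap regret therefore reach that price.

His proof bounds the probability of the competitive outcome by a linear program and assigns values of the form $(2nk)^{2np_i-i}$ to the dual variables. Dual feasibility is checked separately according to whether a buyer or a seller ends the interval of clearing prices, and the second case divides into four more. This suggests the following question.

**Question 1.** *Can the undercutting explanation itself be made into a proof?*

**Our Contribution and Techniques** We show that it can, by reproving the main theorem of [14].

**Informal Theorem** *A correlated equilibrium produces exactly the competitive trades, all at the highest market clearing price $p^\star$.*

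The obstacle is that a seller who is told to ask some price does not know the prices of the others. Undercutting may win a sale in one profile and lose revenue in another. The multipliers in [14] serve to weigh these gains against these losses.

We choose a deviation that has no losses. Take the most expensive sale anywhere in the support of the equilibrium. An offer that buyers rank below this one is never accepted, so its owner can lower it to cost at no risk. In equilibrium, then, no such seller is able to overtake the chosen offer. If the sale is above $p^\star$, counting sellers now shows that its price clears the market, which is impossible.

**Take-Away Message** *Nobody sells above $p^\star$, and every seller who can afford $p^\star$ is sure to sell at $p^\star$. So all of these sellers ask $p^\star$.*

### 1.1 Related Work

The model and the theorem are due to Skoulakis [14], whose proof is the only earlier one we know. Two of its ingredients reappear here: the order on offers by price and then index, and the observation that asking $p^\star$ guarantees a sale. Ipsen and Skoulakis [10] later used dual fitting to obtain polynomial convergence rates in first-price auctions.

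Examining an extreme point of the support is an established idea in the study of *auctions*. The closest argument to ours is that of Feldman, Lucier and Nisan [7, Lemma 2]. They consider the infimum of the winning bids in a correlated equilibrium of a single-item first-price auction, and compare the gain and the loss from a deviation near it. Our most expensive sale is the sellers' counterpart of their lowest winning bid. Earlier, Dütting, Kesselheim and Tardos [6] proved uniqueness of correlated equilibrium for a class of mechanisms with matroid structure.

Related arguments appear in work on *Bertrand competition*. Jann and Schottmüller [11] show that the classical model has a unique correlated equilibrium. Arunachaleswaran et al. [1, Lemma A.3] treat a discrete duopoly by removing the highest price inductively, and Maiti et al. [12] compare equilibrium notions in discrete Bertrand games. Iterated elimination of prices is studied by Börgers [5] under capacity constraints, and in connection with learning by Bichler et al. [3] and Nisan and Zerah [13].

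We use none of these results. Our addition to the extremal idea is to pair it with a deviation to cost and a count showing that the extreme price clears the market. This handles arbitrary supply and demand curves at once, with no error from the price grid.

## 2 Preliminaries and Results

We use the model of [14]. Prices lie in $[k]=\{0,1,\dots,k\}$. There are $n$ sellers, each holding one unit of the good, with costs $s_1\le\dots\le s_n$ in $[k]$. There are $n$ buyers, each wanting one unit, with valuations $b_1\ge\dots\ge b_n$ in $[k]$. Supply and demand are

$$\mathcal S(q)=|\{i: s_i\le q\}|,\qquad \mathcal D(q)=|\{j: b_j\ge q\}|.$$

In particular, $\mathcal D$ is non-increasing.

**Definition 1.** *A price $q\in[k]$ clears the market if $\mathcal S(q)=\mathcal D(q)$. When such prices exist, $p^\star$ is the highest one, and we put $m:=\mathcal S(p^\star)=\mathcal D(p^\star)$.*

Thus the sellers with $s_i\le p^\star$ are $1,\dots,m$, and the buyers with $b_j\ge p^\star$ are $1,\dots,m$.

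### 2.1 Pricing Games

**Definition 2.** *In the pricing game, seller $i$ asks a price $p_i\in\mathcal P_i:=\{s_i,\dots,k\}$. The buyers then arrive in the order $1,\dots,n$. Each approaches the cheapest remaining seller, preferring the highest index in a tie, and buys if the price is at most its valuation. The payoff of seller $i$ in the profile $p=(p_1,\dots,p_n)$ is*

$$U_i(p)=\begin{cases}p_i-s_i+\epsilon&\text{if } i \text{ sells},\\ 0&\text{otherwise.}\end{cases}$$

The constant $\epsilon>0$ expresses the convention of [14, footnote 2] that selling at price $s_i$ is strictly better than not selling. Its size plays no role below.

### 2.2 Swap Regret and Correlated Equilibrium

**Definition 3** (Aumann [2]). *A distribution $\mu$ on $\mathcal P_1\times\dots\times\mathcal P_n$ is a correlated equilibrium if, for every seller $i$ and every map $\delta:\mathcal P_i\to\mathcal P_i$,*

$$\mathbb E_{p\sim\mu}[U_i(\delta(p_i),p_{-i})]\le \mathbb E_{p\sim\mu}[U_i(p)].$$

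We call a profile $p$ *supported* if $\mu(p)>0$. The *swap* $a\to a'$ is the map that sends $a$ to $a'$ and fixes all other prices. In a correlated equilibrium, a swap that hurts a seller in no supported profile cannot help that seller in any supported profile. This is the only consequence of Definition 3 that we need.

When the game is repeated, seller $i$ picks a distribution $x_i^t$ in round $t$ on the basis of earlier rounds. It then draws $p_i^t\sim x_i^t$, independently of the other sellers given the past. Its algorithm has *no swap regret* [4] if, whatever the others do,

$$\max_{\delta:\mathcal P_i\to\mathcal P_i}\ \sum_{t=1}^T\mathbb E_{a\sim x_i^t}\big[U_i(\delta(a),p^t_{-i})-U_i(a,p^t_{-i})\big]=o(T).\tag{1}$$

### 2.3 Results and Paper Organization

We prove the following statement, which is Theorem 1 of [14].

**Theorem 1.** *Let $\mu$ be a correlated equilibrium of a pricing game with highest market clearing price $p^\star$. With probability 1 under $\mu$:*

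1. *every seller with $s_i\le p^\star$ asks $p^\star$ and sells;*
2. *every buyer with $b_j\ge p^\star$ buys and pays $p^\star$;*
3. *no other seller or buyer trades.*

As in [14], convergence of learning follows.

**Corollary 1.** *If such a game is repeated and every seller has no swap regret, then almost surely the fraction of the first $T$ rounds in which items 1–3 hold tends to 1.*

Section 3 contains the whole proof of Theorem 1. Appendix A gives the standard derivation of Corollary 1. Appendix B shows that the conventions of the model cannot be dropped.

## 3 Proof of Theorem 1

Given a profile, line the sellers up in the order in which buyers prefer them: seller $j$ is *behind* seller $i$ if $p_j>p_i$, or if $p_j=p_i$ and $j<i$. Number the positions $1,\dots,n$ from the front.

**Lemma 1.** *A seller $i$ in position $r$ sells if and only if $r\le\mathcal D(p_i)$, and in that case it sells to buyer $r$.*

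*Proof.* The condition says that $b_r\ge p_i$. Until some buyer refuses, buyer $r$ meets the seller in position $r$ and buys exactly when the condition holds. From the first refusal on, nobody buys and the condition fails, because later valuations are no higher and later prices are no lower. $\square$

The main step is the next lemma, which we prove in Section 3.1.

**Lemma 2.** *In a correlated equilibrium, no supported profile has a sale at a price above $p^\star$.*

*Proof of Theorem 1.* Every seller $j>m$ asks at least $s_j>p^\star$. So a seller $i\le m$ who asks $p^\star$ has position at most $m=\mathcal D(p^\star)$, and sells whatever the others do.

Suppose that $p_i\ne p^\star$ for some $i\le m$ and some supported $p$. By Lemma 2, in every supported profile where $i$ asks this price, it either sells below $p^\star$ or does not sell. The swap $p_i\to p^\star$ strictly helps in all of these profiles, a contradiction.

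Hence sellers $1,\dots,m$ all ask $p^\star$, and by Lemma 1 they sell to buyers $1,\dots,m$. The other sellers ask more than $p^\star$, so by Lemma 2 there is no other trade. $\square$

### 3.1 The Undercutting Argument

*Proof of Lemma 2.* Suppose otherwise. Among all sales in all supported profiles, choose one with the highest price $q>p^\star$ and, subject to that, the lowest seller index $i$. Fix a supported profile $p$ in which this sale occurs, and let $r$ be the position of $i$ in $p$. By Lemma 1, $r\le\mathcal D(q)$. We claim:

> $(\ast)$ *No seller $j$ behind $i$ in $p$ can get ahead of $i$ by asking $s_j$.*

Indeed, such a seller has $p_j>q$, or $p_j=q$ and $j<i$. By the choice of $q$ and $i$, seller $j$ does not sell at price $p_j$ in any supported profile. So the swap $p_j\to s_j$ never hurts it. If the swap put $j$ ahead of $i$ in $p$, then $s_j\le q$, and the new position of $j$ would be at most $r\le\mathcal D(q)\le\mathcal D(s_j)$. Seller $j$ would then sell and gain $\epsilon$, contradicting equilibrium. This proves $(\ast)$.

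Sellers $1,\dots,m$ have costs below $q$, so by $(\ast)$ none of them is behind $i$. Therefore

$$m\le r\le\mathcal D(q)\le\mathcal D(p^\star)=m .$$

Equality holds throughout, and sellers $1,\dots,m$ fill the first $r$ positions. So $i\le m$, and every seller $j>m$ is behind $i$. Such a seller would win a tie against $i$, so $(\ast)$ forces $s_j>q$. Thus $\mathcal S(q)=m=\mathcal D(q)$, and $q$ is a market clearing price above the highest one. This is a contradiction. $\square$

## 4 Conclusion

The theorem of [14] follows from two deviations. A seller whose offer is never accepted can drop to its cost, and a seller who can afford $p^\star$ can ask $p^\star$. Neither deviation loses anything in any supported profile, so gains and losses never have to be compared. For the same reason, the proof applies to any payoffs under which a seller strictly prefers selling to not selling, and a higher sale price to a lower one.

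**Limitations** The argument concerns the support of an exact equilibrium and gives no rate in Corollary 1. For rates, dual fitting remains a natural tool, as [10] shows for first-price auctions. We also do not address the question, raised in [14], of whether Hedge converges to $p^\star$.

## A Proof of Corollary 1

We include the standard argument [8, 9] for completeness.

*Proof.* Fix a seller $i$ and a map $\delta$. Subtract the $t$-th summand of (1) from the realized gain $U_i(\delta(p_i^t),p_{-i}^t)-U_i(p^t)$. The results form a bounded martingale difference sequence. By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, their averages tend to 0 almost surely.

Let $\mu_T$ be the empirical distribution of $p^1,\dots,p^T$. There are finitely many pairs $(i,\delta)$, so (1) implies that, almost surely, every limit point of $(\mu_T)$ is a correlated equilibrium. By Theorem 1, each limit point gives mass 1 to the set $G$ of profiles satisfying items 1–3. The simplex of distributions is compact, so $\mu_T(G)\to1$. $\square$

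## B Remarks on the Statement

**The conventions are needed.** The proof uses three conventions of [14], and Theorem 1 fails without any one of them. Take $k=4$, costs $(1,3)$ and valuations $(4,0)$, so that $p^\star=2$.

- If $\epsilon=0$, the profile $(3,4)$ is a Nash equilibrium with a sale at price 3.
- If ties favour the lowest index, the profile $(3,3)$ is a Nash equilibrium with a sale at price 3.

For the order of arrival, take costs $(0,1)$ and valuations $(4,2)$, so that again $p^\star=2$. If the buyer with valuation 2 arrives first, a seller in the profile $(2,2)$ gains by asking 4. So no correlated equilibrium satisfies item 1.

**The restatement in [14].** Theorem 3 of [14] rephrases Theorem 1 by saying that a profile is supported "if and only if" sellers $1,\dots,m$ all ask $p^\star$. The "only if" direction is the one argued and used there, and it is item 1 above. The converse is not part of Theorem 1 and does not hold literally. In the first market above, under the original conventions, the point mass on $(2,3)$ is a correlated equilibrium that does not support $(2,4)$.
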